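# A SHORT DUAL PROOF OF THE DATTA–HANNAN UNIFORM $L_1$ LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Datta and Hannan gave an $L_1$ law of large numbers, in the sup norm, for weighted martingale differences indexed by a totally bounded metric space, under uniform integrability and conditional equicontinuity. We prove it directly, without a pointwise law and without truncating the summands. Like the original proof, ours needs the local oscillations of the summands to be adapted. The original statement leaves this implicit, and we show that it is false otherwise.

*AMS subject classifications.* Primary 60F25, secondary 60G42.

*Key words and phrases.* Uniform law of large numbers, convergence in mean, martingale of conditional probabilities.

## 1. Introduction

The usual route to a law of large numbers in $L_1$ is to cut each summand into a bounded part, handled by its variance, and a tail, handled by its mean. For laws of this kind see Dharmadhikari (1976), Fabian and Hannan (1985, Theorem 2.3.9) and Chandra (1989). Uniformity in a parameter is then usually obtained in a second stage, by applying a pointwise law on a finite net; see Hoadley (1971) and Andrews (1992).

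Datta and Hannan (1997, Theorem 2.1) obtained such a law for martingale differences indexed by a totally bounded space $S$. It allows general weights and filtrations depending on $s\in S$, and it is uniform over a family of probability measures. We know of no other proof in this generality. Banach space results such as those of Sang and Thuan (2026) assume compact uniform integrability and a different dependence structure when the weights sum to one.

The original proof has four steps:

1. Prove a real valued law by truncating the summands and recentering both pieces.
2. Pass to a finite net.
3. Transfer uniform integrability to the centered local oscillations, by the conditional Jensen inequality.
4. Apply the real valued law to the summands, and again to the oscillations.

We keep the net and replace the other three steps by one estimate. Let $H$ be the indicator that the maximum over the net falls at a given place, and let $E_k$ denote conditioning on the past before time $k$. If $B_k$ is integrable and known by time $k+1$, then

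$$E\{H(B_k-E_kB_k)\}=E\{(E_{k+1}H-E_kH)B_k\}.\qquad\dots(1.1)$$

This moves the centering from the summand to the indicator. The martingale $E_kH$ already lies in $[0,1]$, so orthogonality applies to its increments as they stand. No summand has to be truncated or recentered, and uniform integrability is used once, in the form in which it is assumed.

The ingredients are old, and what we offer is their use for this theorem. Upper envelopes over small sets are the bracketing device of Wald (1949), Blum (1955) and DeHardt (1971). Identity (1.1) is the self-adjointness of conditional expectation. Bounding the value of hidden information by the increments of a martingale of posterior probabilities is the argument of Aumann and Maschler (1995) for repeated games; see also Neyman (2012). Russo and Zou (2015) bound selection bias by the information in the selected index, which is the same point of view. Indicators of maximizers also appear, used differently, in Nishiyama (2026). The proof of Theorem 2.1 quotes no result from these works.

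Section 2 contains the theorem and its proof. It makes explicit one measurability condition, (M), which the original proof also uses. Section 3 shows that (M) cannot be dropped. Section 4 treats two statistical settings in which it holds automatically.

## 2. The Setting, Notation and the Main Result

Let $(S,d)$ be a totally bounded metric space, and write $\|\cdot\|$ for the supremum of the absolute value over $s\in S$. For each $n$, let $a_k=a_{k,n}$, $k=1,2,\dots$, be finitely or countably many positive weights with sum one. Assume that

$$\alpha_n=\Big(\sum_k a_{k,n}^2\Big)^{1/2}\to0\quad\text{as }n\to\infty.\qquad\dots(2.1)$$

Datta and Hannan write $E^{A_n}$ for the average $\sum_k a_k$.

For each $n$, let $\mathcal P_n$ be a family of probability measures. The random variables and $\sigma$-algebras below may depend on $n$ and on $P\in\mathcal P_n$. For each $s$, let $\mathcal F_{1,s}\subset\mathcal F_{2,s}\subset\cdots$ be a filtration with conditional expectations $E_{k,s}$, and let $Y_k(s)$ be integrable and $\mathcal F_{k+1,s}$-measurable. If there is a last index $k$, take $\mathcal F_{k+1,s}$ to be the whole underlying $\sigma$-algebra. Put

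$$Y_k^c(s)=Y_k(s)-E_{k,s}Y_k(s),\qquad V_k(s;\rho)=\sup_{d(t,s)<\rho}|Y_k^c(t)-Y_k^c(s)|.$$

As in the original paper, suprema are taken to be measurable. For the oscillations $V_k$, this is understood relative to the filtration:

$$V_k(s;\rho)\text{ is }\mathcal F_{k+1,s}\text{-measurable, up to a null set.}\qquad\dots(\mathrm M)$$

Finally, for $M,\rho>0$, set

$$\tau(M)=\sum_k a_kE\big(\|Y_k^c\|-M\big)_+,\qquad \Delta(\rho)=E\Big\|\sum_k a_kE_{k,s}V_k(s;\rho)\Big\|.$$

**THEOREM 2.1** (Datta and Hannan). *In the setting above, which includes* (2.1) *and* (M), *assume that*

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\tau(M)=0\qquad\dots(2.2)$$

*and*

$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\Delta(\rho)=0.\qquad\dots(2.3)$$

*Then*

$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n}E\Big\|\sum_k a_kY_k^c\Big\|=0.\qquad\dots(2.4)$$

PROOF. Cover $S$ by $g=g(\rho)$ open balls of radius $\rho$. It suffices to show that

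$$E\Big\|\sum_k a_kY_k^c\Big\|\le\Delta(\rho)+6g\{\tau(M)+M\alpha_n\},\qquad\dots(2.5)$$

for we can then take the supremum over $P$ and let $n\to\infty$, $M\to\infty$ and $\rho\to0$, in that order. We may assume $\tau(M)<\infty$, so that the series below converge absolutely, almost surely and in $L_1$.

Let $(s_i,\epsilon_i)$, $1\le i\le 2g$, list the pairs consisting of a center and a sign $\pm1$, and put

$$B_{ki}=\epsilon_iY_k^c(s_i)+V_k(s_i;\rho).$$

Let $H_i$ be the indicator that $i$ is the first index maximizing $\sum_k a_kB_{ki}$. Since $\epsilon_iY_k^c(t)\le B_{ki}$ whenever $d(t,s_i)<\rho$,

$$E\Big\|\sum_k a_kY_k^c\Big\|\le\sum_i\sum_k a_kE(H_iB_{ki}).\qquad\dots(2.6)$$

For fixed $i$, the variables $\delta_{ki}=E_{k+1,s_i}H_i-E_{k,s_i}H_i$ are the increments of a $[0,1]$-valued martingale. Hence $|\delta_{ki}|\le1$ and, by orthogonality, $\sum_kE\delta_{ki}^2\le1$. By (M), $B_{ki}$ is $\mathcal F_{k+1,s_i}$-measurable. Since $E_{k,s_i}Y_k^c(s_i)=0$, self-adjointness of conditional expectation gives

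$$E(H_iB_{ki})=E\{H_i\,E_{k,s_i}V_k(s_i;\rho)\}+E(\delta_{ki}B_{ki}).\qquad\dots(2.7)$$

The first terms on the right contribute at most $\Delta(\rho)$ to (2.6), because exactly one $H_i$ equals one. For the second terms, $|B_{ki}|\le3\|Y_k^c\|$ and the Cauchy–Schwarz inequality give

$$\sum_k a_kE(\delta_{ki}B_{ki})\le3\sum_k a_kE\big\{(\|Y_k^c\|-M)_++M|\delta_{ki}|\big\}\le3\{\tau(M)+M\alpha_n\}.\qquad\dots(2.8)$$

Summing over the $2g$ values of $i$ yields (2.5). □

REMARK 2.1. The pairwise independent variant in Remark 2.1 of Datta and Hannan follows in the same way. Let the processes $Y_k$ be pairwise independent, replace $E_{k,s}$ by $E$ in all definitions, and replace (M) by $\sigma(Y_k)$-measurability of $V_k(s;\rho)$. Take $\delta_{ki}=E(H_i\mid Y_k)-EH_i$. These are projections of $H_i$ on mutually orthogonal subspaces of $L_2$, so Bessel's inequality gives $\sum_kE\delta_{ki}^2\le1$. Formulas (2.6)–(2.8) hold as before.

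REMARK 2.2. If the filtration does not depend on $s$, then (2.5) can be replaced by

$$E\Big\|\sum_k a_kY_k^c\Big\|\le\Delta(\rho)+6\tau(M)+3M\alpha_n\sqrt{2\log(2g)}.\qquad\dots(2.9)$$

We use the entropy argument of Neyman (2012). The vectors $p_k=(E_kH_i)_{i\le 2g}$ now form a martingale of probability vectors, so $q_k=\sum_i|\delta_{ki}|\le2$. Pinsker's inequality states that $(\sum_i|u_i-v_i|)^2\le2\sum_iu_i\log(u_i/v_i)$ for probability vectors $u,v$. With $h(u)=-\sum_i u_i\log u_i$, this and the martingale property give

$$Eq_k^2\le2E\{h(p_k)-h(p_{k+1})\}.$$

Thus $\sum_kEq_k^2\le2\log(2g)$. Now argue as in (2.8), using $\sum_i\delta_{ki}B_{ki}\le6(\|Y_k^c\|-M)_++3Mq_k$.

## 3. A Discussion of the Measurability Condition

Conditions (2.1)–(2.3) are exactly those of Datta and Hannan, so only (M) needs comment. They use it at their display (2.9), where the real valued law is applied to $V_k(s_i;\rho)-E_{k,s_i}V_k(s_i;\rho)$. That law is proved for adapted summands.

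When the filtration does not depend on $s$, as in both of their applications, every $Y_k^c(t)$ is $\mathcal F_{k+1}$-measurable. Then (M) says only that a supremum of $\mathcal F_{k+1}$-measurable variables is again $\mathcal F_{k+1}$-measurable. This is automatic if $S$ is countable. Since $S$ is separable, it is also automatic if $Y_k^c$ has continuous paths.

Suppose instead that the $Y_k$ are independent, that $\mathcal F_{k,s}\subset\sigma(Y_j:j<k)$, and that $V_k(s;\rho)$ is $\sigma(Y_k)$-measurable. The conditional expectations in $Y_k^c$ and $\Delta(\rho)$ are then ordinary expectations. Enlarging $\mathcal F_{k,s}$ to $\sigma(Y_j:j<k)$ leaves them unchanged and secures (M).

One could read the original statement as requiring suprema to be measurable only for the underlying $\sigma$-algebra. On that reading it is false, even for bounded summands and finite $\sigma$-algebras $\mathcal F_{k,s}$.

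EXAMPLE 3.1. Let $S$ be a circle of circumference one, with arc distance. For $n\ge2$, take $a_k=1/n$, $1\le k\le n$. Let $T$ and $L$ be independent and uniform on $S$ and on $\{1,\dots,n\}$, respectively. Let $J$ be the open arc with center $T$ and length $n^{-L}$. For $1\le k\le n$, define

$$Y_k(s)=1\{s\in J,\ L\ge k\},\qquad\mathcal F_{k,s}=\sigma(Y_j(s):j<k).$$

We claim that $Z_k(s;r)=1\{d(s,T)<r,\ L\ge k\}$ satisfies, everywhere,

$$E_{k,s}Z_k(s;r)\le4r+1/n.\qquad\dots(3.1)$$

For $k=1$, the left side is at most $2r$. For $k\ge2$, the atoms of $\mathcal F_{k,s}$ all have positive probability and are of three kinds.

- The atom $\{s\notin J\}$ has probability at least $1/2$, so the left side is at most $4r$ there.
- On $\{s\in J,\ L=j\}$, with $j\le k-2$, it is zero.
- On $\{s\in J,\ L\ge k-1\}$, it is at most $\sum_{l=k}^n n^{-l}\big/\sum_{l=k-1}^n n^{-l}\le1/n$.

This proves (3.1). As $Y_k(s)\le Z_k(s;1/n)$, we get $0\le E_{k,s}Y_k(s)\le5/n$ for all $s$. Therefore

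$$V_k(s;\rho)\le Z_k(s;\rho+1/n)+5/n,\qquad\Delta(\rho)\le4\rho+10/n.$$

Also $\tau(1)=0$, so (2.1)–(2.3) hold. By rotation invariance, $Y_k^c(s)$ and $E_{k,s}V_k(s;\rho)$ depend on $s$ and the sample point only through $1\{s\in J\}$ and $L$. Hence all the suprema involved are Borel functions of $(T,L)$. However, evaluation at $s=T$ gives

$$E\Big\|\frac1n\sum_{k=1}^nY_k^c\Big\|\ge\frac{EL-5}{n}\to\frac12,$$

so (2.4) fails.

## 4. Statistical Applications

We illustrate the bounds in the two settings considered by Datta and Hannan, under simple sufficient conditions.

4.1. *Compound decision problems.* Let $X_1,\dots,X_n$ be independent, with $X_k$ distributed as $P_{\theta_k}$. Take $a_k=1/n$, $\mathcal F_k=\sigma(X_j:j<k)$ and $Y_k(s)=f(X_k,s)$. Assume that $f$ is measurable in $x$ and continuous in $s$, and that $F(x)=\|f(x,\cdot)\|$ is integrable under each $P_\theta$. By dominated convergence $Y_k^c$ has continuous paths, so (M) holds. The triangle and Jensen inequalities give

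$$\tau(M)\le2\sup_\theta\int(F-M/2)_+\,dP_\theta,$$

$$\Delta(\rho)\le2\sup_{\theta,s}\int\sup_{d(t,s)<\rho}|f(x,t)-f(x,s)|\,dP_\theta(x).$$

If these bounds tend to zero as $M\to\infty$ and $\rho\to0$, respectively, then (2.4) holds uniformly in $(\theta_1,\dots,\theta_n)$. Datta (1991) uses a law of this kind, for logarithms of mixture densities, to prove consistency of posterior mixtures.

4.2. *Sequential designs.* Let $Y_k(s)$ be the $k$th term of a log likelihood, where each experiment is chosen in the light of earlier observations, as in Datta (1995). Take $a_k=1/n$ and the filtration generated by the whole past, which does not depend on $s$. Suppose that $S$ is a bounded subset of $\mathbb R^m$, and that each $Y_k^c$ is bounded by a constant $C$ and is $C$-Lipschitz in $s$. Then (M) holds, $\tau(C)=0$, $\Delta(\rho)\le C\rho$, and we may take $g(1/n)=O(n^m)$. With $M=C$ and $\rho=1/n$, inequality (2.9) recovers the familiar rate

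$$E\Big\|\frac1n\sum_{k=1}^nY_k^c\Big\|=O\Big(\sqrt{\frac{\log n}{n}}\Big),$$

uniformly over all designs and true parameter values admitting the same $C$.
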